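# ERROR-FEEDBACK SHADOWS STOCHASTIC APPROXIMATION WITH TWO TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-time-scale stochastic approximation solves a pair of coupled equations from noisy samples. Distributed implementations perturb it by compression, local updates, and delays. For strongly monotone problems, these perturbations are known to preserve the order of an upper bound on the error. In this paper, we show that they preserve the whole trajectory, and that monotonicity is not needed. With high probability, a perturbed run with lag $\tau_k$ can be coupled with an unperturbed run so that each variable stays within $\mathcal O(\tau_k)$ of its own step sizes, in mean square, for all time. The dynamics may be unstable or chaotic, the agents heterogeneous, and the noise discrete, Markovian, and degenerate. The two main conditions are that the noise reaches the directions that do not contract, and that $\sum_k\tau_k^2\beta_k^2$ is small, where $\beta_k$ is the fast step size. Consequently, high-probability bounds, limit laws, avoidance of traps, and the distribution of the selected solution all pass from the unperturbed algorithm to the perturbed one. The resulting threshold on the growth of the lag is exact for each of the three perturbations.

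## 1 INTRODUCTION

Stochastic approximation (SA) finds a root of an operator that can only be sampled (Robbins & Monro, 1951). Its two-time-scale form (TTSA) treats a system $f(x,y)=0$, $g(x,y)=0$ through the updates

$$x_{k+1}=x_k+\alpha_k\big(f(x_k,y_k)+\xi_k\big),\qquad y_{k+1}=y_k+\beta_k\big(g(x_k,y_k)+\psi_k\big).\tag{1}$$

Bilevel optimization, actor-critic methods, and learning in games all lead to (1). When several agents share the work, their updates are compressed, averaged infrequently, or applied late.

The paper *Error-Feedback Meets Stochastic Approximation with Two Time Scales*, cited below as [EF], asked whether TTSA is robust to these structured perturbations. It placed all three in one error-feedback framework. Under one-point strong monotonicity, it obtained mean-square bounds $\mathcal O(1/T+\tau^2/T^2)$, where $\tau$ is the inverse compression parameter, the communication period, or the delay.

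Such a bound compares two guarantees, not two algorithms. It does not say whether the limit laws agree. It is also silent when there are many solutions, saddle points, or cycles, where a small perturbation might change the outcome altogether. This leads to a stronger question:

> *Does a perturbed run behave like an unperturbed run, whatever the unperturbed run does?*

The two obvious approaches fail. If both runs use the same samples, an unstable drift separates them exponentially fast. A Girsanov shift of the noise is not available either, because noise from a finite data set has no density, and the slow update may have no noise at all.

We instead let an unperturbed run follow the perturbed one by occasionally *resampling* a short block of its data. Per iteration, this costs relative entropy of order $\tau_k^2\beta_k^2$, which can be summed over an infinite horizon.

### 1.1 MAIN CONTRIBUTIONS

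**1) Error-feedback shadows two-time-scale SA.** Every error-feedback scheme with lag $\tau_k$ can be coupled with the unperturbed algorithm for all time (Theorem 1). Beyond the probability that the unperturbed run leaves the region of interest, the failure probability is $\mathcal O\big((\sum_k\tau_k^2\beta_k^2)^{1/2}\big)$. High-probability bounds transfer with their leading term unchanged, and limit theorems transfer as a black box (Theorem 2). The results allow non-monotone operators and any number of time scales, the two directions left open in [EF].

**2) Error-compensated TTSA with arbitrary compressors.** For $\beta_k\asymp k^{-b}$ and compression parameter $\delta_k\asymp k^{-t}$, shadowing holds for all problems in our class exactly when $t<b-\frac12$ (Theorem 3).

**3) Local TTSA with heterogeneous agents.** The same threshold is exact for communication periods $K_k\asymp k^t$ (Theorem 4).

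**4) TTSA with arbitrary delays.** It is also exact for delays $\tau_k\asymp k^t$ (Theorem 5).

### 1.2 RELATED WORK

#### 1.2.1 TWO-TIME-SCALE STOCHASTIC APPROXIMATION

The theory of unperturbed TTSA includes almost sure convergence (Borkar, 1997) and central limit theorems (Konda & Tsitsiklis, 2004; Mokkadem & Pelletier, 2006; Hu et al., 2024; Han et al., 2024). Finite-time bounds appear in Shen & Chen (2022), Chandak (2025), and Singh et al. (2026). Our aim is to carry results of this kind over to perturbed algorithms without reopening their proofs.

#### 1.2.2 ERROR-FEEDBACK FRAMEWORK

Error-feedback goes back to Seide et al. (2014). The virtual iterates used here come from Mania et al. (2017), Stich & Karimireddy (2020), and, for TTSA, [EF]. Mitra et al. (2023) and Adibi et al. (2024) treat compression and delays under Markovian sampling.

Finer properties have been proved one algorithm at a time. Examples are asymptotic normality for asynchronous and local SGD (Chaturapruek et al., 2015; Li et al., 2022) and saddle escape under compression (Avdiukhin & Yaroslavtsev, 2021). Some classical theorems allow a remainder term (Brandière & Duflo, 1996; Mokkadem & Pelletier, 2006). They already give special cases of our Corollary 1 at smooth equilibria with martingale noise. We know of no earlier all-time comparison of perturbed and unperturbed trajectories for general dynamics.

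#### 1.2.3 SHADOWING AND COUPLING

Deterministic shadowing arguments rely on hyperbolicity; see Orvieto & Lucchi (2019) for optimization. Our strategy is to steer one process toward another and then pay for the steering. This is the generalized coupling of Hairer et al. (2011) and Kulik & Scheutzow (2020), who work with Brownian noise. Kuksin et al. (2020) use controllability of the linearization for degenerate noise with densities.

Shifting the noise cannot work in our setting. An i.i.d. sequence tolerates all square-summable shifts only if it has a density with finite Fisher information (Shepp, 1965). We replace the shift by a resampling step built on an exchangeable pair. Our Assumption 4 adapts the control contraction metrics of Manchester & Slotine (2017), with the noise covariance in place of the actuator.

## 2 PRELIMINARIES

Write $z=(x,y)\in\mathbb R^d$ and $\Gamma_k=\operatorname{diag}(\alpha_kI,\beta_kI)$, where $0<\alpha_k\le\beta_k$. Agent $i\in[n]$ has a measurable oracle $H_i(z,s_i)\in\mathbb R^d$. It draws its samples $s_i$, which lie in a standard Borel space, from a Markov kernel $P_{i,z}$. The agents may all be different.

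For $s=(s_1,\dots,s_n)$, put $H(z,s)=\frac1n\sum_iH_i(z,s_i)$ and $P_z=\bigotimes_iP_{i,z}$. The *unperturbed run* is

$$s^\circ_{k+1}\sim P_{z_k^\circ}(s_k^\circ,\cdot),\qquad z^\circ_{k+1}=z_k^\circ+\Gamma_kH(z_k^\circ,s_{k+1}^\circ).\tag{2}$$

Recursion (1) with bounded i.i.d. noise is a special case. Fix a compact set $D$ and an open set $O\supset D$. All assumptions on the problem are local to $O$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Assumption 1.** *There are $B\ge1$ and $L$ such that, for all $z,z'\in O$, all $i$, and all $s_i$, we have $\|H_i(z,s_i)\|\le B$ and*

$$\|H_i(z,s_i)-H_i(z',s_i)\|+\mathrm{TV}\big(P_{i,z}(s_i,\cdot),P_{i,z'}(s_i,\cdot)\big)\le L\|z-z'\|.$$

**Assumption 2.** *There is an integer $t_{\rm mix}$ such that $\mathrm{TV}\big(P_z^{t_{\rm mix}}(s,\cdot),P_z^{t_{\rm mix}}(s',\cdot)\big)\le\frac12$ for all $z\in O$ and all $s,s'$.*

Then $P_z$ has a unique invariant law $\pi_z$. With $(\omega_j)$ a stationary $P_z$-chain, define the mean operator and the noise covariance by

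$$h(z)=(f(z),g(z))=\int H(z,s)\,\pi_z(ds),\qquad \Sigma(z)=\lim_{m\to\infty}\frac1m\operatorname{Cov}\Big(\sum_{j=1}^mH(z,\omega_j)\Big).$$

Fix a diagonal matrix $\Lambda$ with $\|\Lambda\|\le1$ and a number $\vartheta\ge0$. They describe the limiting shape of the step sizes.

**Assumption 3.** *The sequence $\beta_k$ is nonincreasing. For all $k$, with $c_0\le1$ the small constant of Lemma 1,*

$$\beta_k+\|\Gamma_k/\beta_k-\Lambda\|+\|(\Gamma_{k+1}^{-1}\Gamma_k-I)/\beta_k-\vartheta I\|\le c_0 .$$

**Assumption 4.** *There are $\chi,\rho>0$ and a $C^2$ map $M$ from $O$ to the positive definite matrices such that, whenever $z,z+\Lambda v\in O$ and $\|v\|\le\rho$,*

$$2\langle Mv,\,h(z+\Lambda v)-h(z)+\vartheta v\rangle+\langle v,M'[\Lambda h(z)]v\rangle\le-\|v\|^2+\chi\langle Mv,\Sigma(z)Mv\rangle.\tag{3}$$

*Here $M=M(z)$, and $M'[w]$ is the derivative of $M$ at $z$ in direction $w$.*

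**Remark 1.** *Assumption 3 holds for small constant steps. It also holds for $\alpha_k=\bar\alpha(k+\kappa)^{-a}$ and $\beta_k=\bar\beta(k+\kappa)^{-b}$ with $0<b\le a\le1$ and $\kappa$ large. In that case $\Lambda=\lim\Gamma_k/\beta_k$ and $\vartheta=\mathbf 1\{b=1\}/\bar\beta$. Assumption 4 asks for contraction only in directions that the noise cannot reach.*

Throughout, $c_0,c,C$ are positive constants that depend only on $n,D,O,\Lambda,\vartheta$ and the data in Assumptions 1, 2 and 4. They do not otherwise depend on the step sizes, and they never depend on the perturbation or the horizon.

### 2.1 MOTIVATING EXAMPLES

#### 2.1.1 PROBLEMS THAT SATISFY ASSUMPTION 4

A pair $(A,\Sigma)$ is *stabilizable* if $A+\Sigma F$ is Hurwitz for some matrix $F$.

**Proposition 1.** *Suppose Assumptions 1-2 hold, and let $D_0\subset O$ be compact. Assumption 4 holds on a neighborhood of $D_0$ in each of the following cases.*

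1. *(Nondegenerate noise.) $\Sigma\succ0$ on $D_0$.*
2. *(Fast noise only.) $f\in C^3$, $g\in C^1$, and $\Lambda=\operatorname{diag}(\lambda_0I,I)$. On $D_0$, the matrix $\nabla_yf$ has full row rank and $\Sigma\succeq\sigma^2\operatorname{diag}(0,I)$ for some $\sigma>0$.*
3. *(Stabilizable rest points.) $h\in C^1$. On $D_0$, we have $\Lambda h=0$ and the pair $(\nabla h\,\Lambda+\vartheta I,\Sigma)$ is stabilizable.*
4. *(Slow manifolds.) $h\in C^1$, $\Lambda=\operatorname{diag}(0,I)$, and $\vartheta=0$. On $D_0$, we have $g=0$, the matrix $\nabla_yg$ is Hurwitz, and $\Pi\Sigma\Pi^\top\succ0$, where $\Pi=[\,I,\ -\nabla_yf(\nabla_yg)^{-1}]$.*

Case 1 places no condition on the dynamics, and case 2 allows $\xi_k\equiv0$. In case 4, $\Pi\Sigma\Pi^\top$ is the effective slow noise of the TTSA central limit theorem, and the slow dynamics is arbitrary. This case covers, for instance, smooth bilevel problems with a strongly convex lower level, a nonconvex upper level, and nondegenerate effective noise.

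#### 2.1.2 A BILINEAR GAME

One example gives all our lower bounds. Take $x\in\mathbb R$, $y\in\mathbb C\cong\mathbb R^2$, and two agents, labelled $\pm$, with

$$H_\pm=\big(|y|^2-x+\xi_\pm,\ (\mathrm i\pm1)y+\psi_\pm\big),\qquad x_0=0,\quad y_0=1.\tag{4}$$

All noise variables are independent, with $\xi_\pm$ uniform on $\{\pm1\}$ and $\psi_\pm$ uniform on $\{\pm\frac18,\pm\frac{\mathrm i}8\}$. The mean fast operator $g=\mathrm iy$ is that of a bilinear game. Case 1 of Proposition 1 applies, and we take $D=\{|x|\le5,\ \frac12\le|y|\le2\}$.

## 3 ERROR-FEEDBACK SHADOWS TWO-TIME-SCALE SA

An *error-feedback scheme* consists of virtual iterates $\bar z_k$, query points $z_{k,i}$, and samples $s_k$, all adapted to a filtration $(\mathcal F_k)$. Given $\mathcal F_k$, the agents independently draw $s_{k+1,i}\sim P_{i,z_{k,i}}(s_{k,i},\cdot)$, and

$$h_{k,i}=H_i(z_{k,i},s_{k+1,i}),\qquad \bar z_{k+1}=\bar z_k+\Gamma_k\frac1n\sum_ih_{k,i}.\tag{5}$$

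In the notation of [EF], $\bar z_k-z_{k,i}$ is the pair of error memories $(d_k,e_k)$. Subject to adaptedness, the query points may be chosen adversarially. Put

$$\phi_k=\max_i\|z_{k,i}-\bar z_k\|,\qquad \ell_k=\max_i\|\Gamma_k^{-1}(z_{k,i}-\bar z_k)\|.$$

Then $\phi_k\le\beta_k\ell_k$. Let $\Omega_k(B')$ be the event that $\|h_{j,i}\|\le B'$ for all $j<k$ and all $i$.

**Definition 1.** *Let $\tau_k\ge1$ be deterministic and nondecreasing. A scheme has* lag $\tau_k$ *if $\mathbb E[\ell_k^2;\Omega_k(B')]\le(4B'\tau_k)^2$ for all $k$ and all $B'\ge1$. It has* sure lag $\tau_k$ *if $\ell_k\le4B'\tau_k$ on $\Omega_k(B')$.*

For two sequences, write $z\approx z'$ if $\Delta_k=\Gamma_k^{-1}(z_k-z_k')$ satisfies

$$\beta_k\|\Delta_k\|^2\to0\qquad\text{and}\qquad\sum_k\beta_k^2\|\Delta_k\|^2<\infty.\tag{6}$$

This implies $x_k-x_k'=o(\sqrt{\alpha_k})$ and $y_k-y'_k=o(\sqrt{\beta_k})$. It also implies $\sum_k\|z_k-z_k'\|^2<\infty$, so the running averages differ by $o(k^{-1/2})$. Thus $z$ and $z'$ agree at the scales of the usual limit theorems.

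Below, $z^\circ$ starts from $(\bar z_0,s_0)$. The key step is to build a *companion* that is close to $\bar z$ along paths and close to $z^\circ$ in law.

**Lemma 1.** *There are $c_0>0$ and an integer $m$ with the following property. Suppose Assumptions 1-4 hold and $T\le\infty$. Suppose also that $\phi_k\le c_0$ for all $k$, that $\phi_k=0$ for $k\ge T$, and that*

$$\Phi:=\beta_0+\sum_{k<T}(\beta_k^2+\mathbb E\phi_k^2)<\infty .$$

*Then an extension of the probability space carries a process $z'$ as follows. Put $\Delta_k=\Gamma_k^{-1}(\bar z_k-z_k')$. Let $\zeta$ be the first $k\in\{0,m,2m,\dots\}$ at which $k\ge T$, or $\beta_k\|\Delta_k\|>c_0$, or neither $\bar z_k$ nor $z_k'$ lies in $D$. All query points before time $\zeta$ lie in $O$, and:*

*(a) $\mathrm{KL}(\operatorname{law}z'\,\|\operatorname{law}z^\circ)\le C\Phi$.*

*(b) $\mathbb P(\zeta<T,\ \beta_\zeta\|\Delta_\zeta\|>c_0)\le C\Phi$.*

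*(c) $\bar z\approx z'$ almost surely on $\{\zeta=\infty\}$.*

*(d) Let $\tau_k\ge1$ be nondecreasing. If $\mathbb E\phi_k^2\le(4B\tau_k\beta_k)^2$ for all $k$, then $\mathbb E[\|\Delta_k\|^2;k\le\zeta]\le C\tau_k^2$. If $\phi_k\le4B\tau_k\beta_k$ for all $k$, then $\mathbb E[e^{c\|\Delta_k\|};k\le\zeta]\le e^{C\tau_k}$.*

We can now state the main theorem.

**Theorem 1.** *Suppose Assumptions 1-4 hold, the scheme has lag $\tau_k$, and $T\le\infty$. Put*

$$\mathcal E=\beta_0+\sum_{k<T}\tau_k^2\beta_k^2,\qquad p_D=\mathbb P(z_k^\circ\notin D\text{ for some }k<T).$$

*(a) There are a coupling of the scheme with the unperturbed run and an event $G$ such that*

$$\mathbb P(G)\ge1-p_D-C\sqrt{\mathcal E},\qquad \mathbb E\big[\|\Gamma_k^{-1}(z_{k,i}-z_k^\circ)\|^2;G\big]\le C\tau_k^2\quad(k<T,\ i\in[n]).\tag{7}$$

*If $T=\infty$, then $\bar z\approx z^\circ$ and $z_{k,i}-z^\circ_k\to0$ almost surely on $G$.*

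*(b) Suppose the lag is sure. Let $0<p\le\frac14$, put $\varpi_k=\tau_k+\log\frac{k+2}p$, and suppose $\log(1/p)\sum_{k<T}\varpi_k^2\beta_k^2\le c$. Let $\mathcal A$ be any measurable set of $D$-valued sequences such that $\mathbb P((z^\circ_k)_{k<T}\in\mathcal A)\ge1-p$. Then, with probability at least $1-4p$, some $z'\in\mathcal A$ satisfies*

$$\|x_{k,i}-x'_k\|\le C\alpha_k\varpi_k,\qquad\|y_{k,i}-y_k'\|\le C\beta_k\varpi_k\qquad(k<T,\ i\in[n]).\tag{8}$$

**Remark 2.** *For $T=\infty$, the two runs have the same set of limit points on $G$. Hence the law of the selected solution changes by at most $p_D+C\sqrt{\mathcal E}$ in total variation. This holds even if the solutions form a continuum and the noise is discrete. Stability is required only of the unperturbed run.*

**Remark 3.** *Take $\beta_k=\Theta(1/(k+\kappa))$, a constant sure lag $\tau$, and $\kappa\gtrsim\log(1/p)(\tau+\log(\kappa/p))^2$. Suppose that, with probability $1-p$, the unperturbed run stays in $D$ and satisfies $\|x_k^\circ-x^*\|\le\varepsilon_k$ for all $k$. By (8), with probability $1-4p$,*

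$$\|x_{k,i}-x^*\|\le\varepsilon_k+C\alpha_k\Big(\tau+\log\frac{k+2}{p}\Big)\qquad\text{for all }k.$$

*This has the two-term form found in [EF], and its first term is exactly the unperturbed bound, whatever that bound is. It does not imply the mean-square theorems of [EF], which use a smaller offset $\kappa$ and do not need Assumption 4.*

**Remark 4.** *For linear problems, Assumption 4 cannot be dropped. Let $h(z)=A_0z$ with $A_0$ invertible, let the noise be additive and i.i.d., and let $\Gamma_k=\beta_k\Lambda$ and $\vartheta=0$. If $(A_0\Lambda,\Sigma)$ is stabilizable, Assumption 4 holds with a constant $M$ (Appendix D). Otherwise there is a row vector $w\ne0$ with $w\Sigma=0$ and $wA_0\Lambda=\lambda w$, where $\operatorname{Re}\lambda\ge0$. Displace the first query by one step in a direction not annihilated by $wA_0$, and perturb nothing else. Under every coupling, $q_k=w\Lambda^{-1}(\bar z_k-z^\circ_k)$ satisfies $q_1\ne0$ and $q_{k+1}=(1+\beta_k\lambda)q_k$ for $k\geq1$. So the runs never approach each other.*

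For asymptotic statements, the series only has to converge, and only along the realized path.

**Theorem 2.** *Suppose Assumptions 1-4 hold and $\sum_k\beta_k^2<\infty$. Let $F_j$ be measurable maps from sequences to $[-1,1]$ such that $F_j(z)-F_j(z')\to0$ whenever $z\approx z'$. Suppose $\mathbb EF_j(z^\circ)\to0$ for the unperturbed run started at any time from any $(z,s)$ with $z\in D$, extended backwards by a constant. Then every scheme satisfies*

$$\mathbb E[F_j(\bar z);\Omega_D]\to0,\qquad\text{where }\ \Omega_D=\Big\{\bar z_k\in D\text{ for all large }k,\ \sum_k\phi_k^2<\infty\Big\}.$$

**Corollary 1.** *Suppose Assumptions 1-4 hold and the scheme has lag $\tau_k$ with $\sum_k\tau_k^2\beta_k^2<\infty$. Let $z^*$ be an interior point of $D$, and let $\Omega^*=\{z_{k,i}\to z^*\text{ for all }i\}$. The hypotheses below refer to every start in $D$, as in Theorem 2.*

*(a) If $\mathbb P(z^\circ_k\to z^*)=0$, then $\mathbb P(\Omega^*)=0$.*

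*(b) Let $\mathcal T_k(z)$ be either $\Gamma_k^{-1/2}(z_k-z^*)$ or $k^{-1/2}\sum_{j<k}(z_j-z^*)$. Suppose $\mathcal T_k(z^\circ)$ converges in law to $\nu$ conditionally on $z^\circ_k\to z^*$, whenever this event has positive probability. If $\mathbb P(\Omega^*)>0$, then $\mathcal T_k(z_{\cdot,i})$ converges in law to $\nu$ conditionally on $\Omega^*$.*

The law $\nu$ need not be Gaussian, and $h$ need not be differentiable. The proofs for this section use only that $\Gamma_k$ is a positive diagonal matrix of norm $\beta_k$. They therefore cover any number of time scales.

To state exact thresholds, we use $T=\infty$ and the schedule

$$\alpha_k=(k+\kappa)^{-a},\quad\beta_k=(k+\kappa)^{-b},\quad\tau_k=\lceil(k+\kappa)^t\rceil,\qquad \tfrac12<b\le a\le1,\quad0\le t<b.\tag{9}$$

We give names to the two possible outcomes.

* **Shadowing holds.** For every problem satisfying Assumptions 1, 2 and 4, as $\kappa\to\infty$, some coupling gives $\bar z\approx z^\circ$ with probability at least $1-p_D-\mathcal O(\kappa^{t-b+1/2})$.
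* **Shadowing fails.** For problem (4), we have $p_D\to0$ as $\kappa\to\infty$. Yet under every coupling, even the weaker relation $\|\Gamma_k^{-1}(\bar z_k-z^\circ_k)\|=o(\sqrt k)$ has probability at most $p_D$.

## 4 ERROR-COMPENSATED TTSA WITH ARBITRARY COMPRESSORS

Our first instance is the compressed method of [EF], with a compression level that may change over time. Write $h_{k,i}=(f_{k,i},g_{k,i})$.

**Algorithm 1** Error-Compensated TTSA

1. Set $d_{0,i}=0$ and $e_{0,i}=0$. At step $k$, all agents query $z_k=(x_k,y_k)$.
2. Agent $i$ sends $\mu_{k,i}=\mathcal Q_k[d_{k,i}+\alpha_kf_{k,i}]$ and $\nu_{k,i}=\mathcal Q_k[e_{k,i}+\beta_kg_{k,i}]$.
3. It stores $d_{k+1,i}=d_{k,i}+\alpha_kf_{k,i}-\mu_{k,i}$ and $e_{k+1,i}=e_{k,i}+\beta_kg_{k,i}-\nu_{k,i}$.
4. The server sets $z_{k+1}=z_k+\frac1n\sum_i(\mu_{k,i},\nu_{k,i})$.

This is a scheme (5) with $\bar z_k=z_k+\frac1n\sum_i(d_{k,i},e_{k,i})$.

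**Assumption 5.** *Given the past and the input $v$, the compressor satisfies $\mathbb E\|\mathcal Q_k[v]-v\|^2\le(1-\delta_k)\|v\|^2$, where $\delta_k\in(0,1]$ is nonincreasing.*

**Lemma 2.** *Suppose Assumptions 3 and 5 hold and $(1+\vartheta)\beta_k\le\delta_k/8$. Then Algorithm 1 has lag $1/\delta_k$. The lag is sure if the compressors are deterministic.*

**Theorem 3.** *Run Algorithm 1 with schedule (9) and $\delta_k=1/\tau_k$. If $t<b-\frac12$, shadowing holds for all compressors satisfying Assumption 5. If $t\ge b-\frac12$, shadowing fails for $\mathcal Q_k[v]=\delta_kv$.*

**Remark 5.** *Greedy sparsifiers are deterministic, so Theorem 1(b) applies to them, although they are biased and discontinuous.*

## 5 LOCAL TTSA WITH HETEROGENEOUS AGENTS

Our second instance communicates at intervals given by nondecreasing integers $K_k\ge1$.

**Algorithm 2** Local TTSA

1. Set $z_{0,i}=z_0$. Define the averaging times $k_0=0$ and $k_{l+1}=k_l+K_{k_l}$.
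2. Each agent sets $z_{k+1,i}=z_{k,i}+\Gamma_kh_{k,i}$.
3. If $k+1$ is an averaging time, every $z_{k+1,i}$ is replaced by the mean over the agents.

This is a scheme (5) with $\bar z_k=\frac1n\sum_iz_{k,i}$.

**Lemma 3.** *Suppose Assumption 3 holds and $(1+\vartheta)K_k\beta_k\le\frac18$. Then Algorithm 2 has sure lag $K_k$.*

**Theorem 4.** *Run Algorithm 2 with schedule (9) and $K_k=\tau_k$. Shadowing holds if $t<b-\frac12$ and fails if $t\ge b-\frac12$.*

**Remark 6.** *The lower bound uses agents with different operators. We do not claim that the threshold is exact for identical agents.*

## 6 TTSA WITH ARBITRARY DELAYS

Our third instance applies updates late and in any order. Let $\tau_k\ge1$ be nondecreasing integers.

**Algorithm 3** TTSA with Delayed Updates

1. At step $j$, all agents query the server's point $z_j$.
2. Each update $\frac1n\Gamma_jh_{j,i}$ is added to the server's point once, at an adapted and otherwise arbitrary time.
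3. All updates with $j<k-\tau_k$ must be included in $z_k$.

This is a scheme (5) in which $\bar z_k-z_k$ is the sum of the pending updates.

**Lemma 4.** *Suppose Assumption 3 holds and $(1+\vartheta)\tau_k\beta_k\le\frac18$. Then Algorithm 3 has sure lag $\tau_k$.*

**Theorem 5.** *Run Algorithm 3 with schedule (9). If $t<b-\frac12$, shadowing holds for every delay pattern. If $t\ge b-\frac12$, shadowing fails when each update arrives as late as allowed.*

**Remark 7.** *With a constant step $\beta$ and a constant delay $\tau$, Theorem 1 is informative for $T\ll(\tau\beta)^{-2}$. A Gronwall comparison using the same samples is in general informative only for $T\lesssim\beta^{-1}\log(1/\beta)$.*

## 7 CONCLUSION AND FUTURE WORK

We have shown that TTSA is robust to structured perturbations at the level of trajectories. The governing condition is square-summability of the effective step size $\tau_k\beta_k$. For polynomial schedules, this condition is exact for compression, for heterogeneous local updates, and for delays.

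Our analysis assumes locally bounded oracles, and we have not optimized the dependence of the constants on the number of agents or on the noise covariance. Unbounded noise and sharp constants are left for future work.

## REFERENCES

[EF] Anonymous. Error-feedback meets stochastic approximation with two time scales. Manuscript.

A. Adibi et al. Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling. arXiv:2402.11800, 2024.

D. Avdiukhin and G. Yaroslavtsev. Escaping saddle points with compressed SGD. *NeurIPS*, 2021.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.*, 1996.

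S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

S. Chaturapruek, J. Duchi, and C. Ré. Asynchronous stochastic convex optimization: the noise is in the noise and SGD don't care. *NeurIPS*, 2015.

M. Hairer, J. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.

Y. Han, X. Li, J. Liang, and Z. Zhang. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024.

M. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indag. Math.*, 1970.

J. Hu, V. Doshi, and D. Y. Eun. Central limit theorem for two-timescale stochastic approximation with Markovian noise: Theory and applications. *AISTATS*, 2024.

V. Konda and J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*, 2004.

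S. Kuksin, V. Nersesyan, and A. Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. *Geom. Funct. Anal.*, 2020.

A. Kulik and M. Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: A generalized coupling approach. *Ann. Probab.*, 2020.

X. Li, J. Liang, X. Chang, and Z. Zhang. Statistical estimation and online inference via local SGD. *COLT*, 2022.

I. Manchester and J.-J. Slotine. Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design. *IEEE Trans. Automat. Control*, 2017.

H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

A. Mitra, G. Pappas, and H. Hassani. Temporal difference learning with compressed updates: Error-feedback meets reinforcement learning. arXiv:2301.00944, 2023.

A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.*, 2006.

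A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. *NeurIPS*, 2019.

H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. *NeurIPS*, 2022.

L. Shepp. Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.*, 1965.

R. Singh, V. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

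S. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 2020.

## APPENDIX

## A. MISSING PROOFS FOR THE GENERAL FRAMEWORK

### A.1. INTERMEDIATE LEMMAS

Put $\gamma_k=(1+\vartheta)\beta_k$. Assumption 3 gives $\|\Gamma_{k+1}^{-1}\Gamma_k\|\le1+\gamma_k$. Hence

$$\frac1{\gamma_{k+1}}\le\frac1{\gamma_k}+1,\qquad\sum_k\beta_k=\infty,\qquad\sum_{j\ge k}\gamma_j^2\ge\gamma_k.\tag{10}$$

For a block of samples $\omega=(\omega_1,\dots,\omega_m)$, write $S_z(\omega)=\sum_{j=1}^mH(z,\omega_j)$. Let $\mathbb E_{z,s}$ refer to the *frozen* chain, which has kernel $P_z$ and starts from $\omega_0=s$. The first two estimates below are standard (cf. Benveniste et al., 1990).

**Lemma 5.** *Suppose Assumptions 1-2 hold. There are a constant $C$, independent of $m$, and positive numbers $\eta_m\to0$ such that, for all $z,\bar z\in O$ and all $s,s'$,*

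$$\mathrm{TV}\big(P_{\bar z}^m(s,\cdot),P_z^m(s,\cdot)\big)\le C\|\bar z-z\|,\tag{11}$$

$$\big\|\mathbb E_{\bar z,s}S_{\bar z}-\mathbb E_{z,s'}S_z-m(h(\bar z)-h(z))\big\|\le C\big(\|\bar z-z\|+\mathbf 1\{s\ne s'\}\big).\tag{12}$$

*Moreover, $\|\mathbb E_{z,s}S_z-mh(z)\|\le C$, the map $h$ is Lipschitz, and $\Sigma$ is bounded and continuous. For every unit vector $e$ and every measurable function $F$ with $|F|\le mB$,*

$$\mathbb E_{z,s}\big(\langle e,S_z\rangle-F(\omega_m)\big)^2\ge m\big(\langle e,\Sigma(z)e\rangle-\eta_m\big).\tag{13}$$

*Proof of Lemma 5.* Write $P=P_z$, $\bar P=P_{\bar z}$, and $\varrho_j=2^{-\lfloor j/t_{\rm mix}\rfloor}$. Both $P^j$ and $\bar P^j$ contract total variation distances, and oscillations of functions, by the factor $\varrho_j$. The identity

$$\bar P^j-P^j=\sum_{l<j}\bar P^l(\bar P-P)P^{j-1-l}$$

therefore gives (11). Letting $j\to\infty$ gives the same bound for $\mathrm{TV}(\pi_{\bar z},\pi_z)$, so $h$ is Lipschitz.

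Put $X=\langle e,H(z,\cdot)\rangle$ and $\bar X=\langle e,H(\bar z,\cdot)\rangle$. We have $|P^jX(s)-\pi_zX|\le2B\varrho_j$. Summing over $j$ bounds $\mathbb E_{z,s}S_z-mh(z)$, which also proves (12) when $s\ne s'$.

For $s=s'$, write

$$(\bar P^j\bar X(s)-\pi_{\bar z}\bar X)-(P^jX(s)-\pi_zX)=(\delta_s-\pi_{\bar z})(\bar P^j\bar X-P^jX)-(\pi_{\bar z}-\pi_z)P^jX .$$

By the telescoping identity, the right side is at most $C\|\bar z-z\|(\varrho_j+\sum_{l<j}\varrho_l\varrho_{j-1-l})$ in absolute value. This is summable in $j$, which proves (12).

The stationary autocovariances are continuous in $z$ and bounded by $2B^2\varrho_j$. So $\Sigma$ is bounded and continuous, and a stationary sum of $q$ consecutive values of $X$ has variance at least $q\langle e,\Sigma e\rangle-C$.

Let $l=\lceil m^{1/3}\rceil$, with $m$ large. The joint law of $(\omega_{l+1},\dots,\omega_{m-l})$ and $\omega_m$ is within $2\varrho_l$ in total variation of the law of a stationary stretch and an independent draw from $\pi_z$. Thus

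$$\mathbb E_{z,s}\Big(\sum_{j=l+1}^{m-l}X(\omega_j)-F(\omega_m)\Big)^2\ge(m-2l)\langle e,\Sigma e\rangle-C-8m^2B^2\varrho_l .$$

The omitted terms sum to at most $2lB=o(\sqrt m)$ in absolute value. The triangle inequality in $L^2$ gives (13). $\square$

**Construction of the companion.** Start from $(z'_0,s'_0)=(\bar z_0,s_0)$. The companion obeys the update in (2) exactly, and we only modify the law of its samples. We proceed in blocks of length $m$, using auxiliary randomness that is independent of the scheme. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the auxiliary randomness of earlier blocks.

Fix a block starting at $k<\zeta$ and condition on $\mathcal G_k$. Abbreviate

$$z=z_k',\quad\bar z=\bar z_k,\quad\beta=\beta_k,\quad\Delta=\Delta_k,\quad v=\beta\Delta,\quad r=\|v\|,$$

$$\iota=\mathbf 1\{s_k\ne s_k'\},\qquad u=\mathbb E\Big[\sum_{j=k}^{k+m-1}\phi_j\,\Big|\,\mathcal G_k\Big].$$

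Note that $\|\bar z-z\|\le r\le c_0$. Let $\bar\omega$ be the next $m$ samples of the scheme. Let $\mathsf Q$ be the law of the next $m$ samples of an unperturbed run started at time $k$ from $(z,s_k')$.

*Step 1 (matching).* Draw $\omega^\circ\sim\mathsf Q$, coupled with $\bar\omega$ so that both $\mathbb P(\omega^\circ\ne\bar\omega)$ and $\mathbb P(\omega_m^\circ\ne\bar\omega_m)$ equal the corresponding total variation distances. To do this, couple the common part of the two laws diagonally. Then couple the two remainders so that their last coordinates are maximally coupled.

*Step 2 (resampling).* Draw a conditionally independent block $\tilde\omega$ from $\mathsf Q(\cdot\mid\omega_m=\omega_m^\circ)$. Put $\lambda=\frac\chi2M(z)v$. The companion uses the block

$$\omega'=\begin{cases}\tilde\omega&\text{with probability }\langle\lambda,S_z(\tilde\omega)-S_z(\omega^\circ)\rangle_+,\\ \omega^\circ&\text{otherwise.}\end{cases}$$

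We take $c_0$ so small that $2mB\|\lambda\|\le\frac12$. Step 2 never changes the last sample. From time $\zeta$ on, the companion follows (2) with fresh samples, and we set $\lambda=0$.

The pair $(\omega^\circ,\tilde\omega)$ is exchangeable, and $a_+-(-a)_+=a$. Hence, for every bounded $F$,

$$\mathbb EF(\omega')=\mathbb E\big[F(\omega^\circ)\big(1+\langle\lambda,S_z(\omega^\circ)-S_z(\tilde\omega)\rangle\big)\big].$$

So the density of $\omega'$ with respect to $\mathsf Q$ is

$$1+\big\langle\lambda,\ S_z(\omega)-\mathbb E_{\mathsf Q}[S_z\mid\omega_m]\big\rangle.\tag{14}$$

In particular, $\mathbb ES_z(\omega')=\mathbb ES_z(\omega^\circ)+\mathcal C\lambda$, where $\mathcal C=\mathbb E_{\mathsf Q}\operatorname{Cov}(S_z\mid\omega_m)$.

A superscript $+$ denotes the value at time $k+m$. Define

$$\Psi(z,\Delta)=\big(N^2+\langle\Delta,M(z)\Delta\rangle\big)^{1/2},\qquad U=\Psi(z,\Delta)+J\iota .$$

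**Lemma 6.** *The constants $J,m,N,c_0$ can be chosen so that, on every block before $\zeta$ and conditionally on $\mathcal G_k$,*

$$\mathbb E[U^+-U]\le-(r+\iota)+C(\beta+u),\qquad\mathbb E|U^+-U|\le C(r+\iota+\beta+u),\qquad|U^+-U|\le C.\tag{15}$$

*Within such a block, all query points lie in $O$ and $\|\Delta_j-\Delta_k\|\le C$.*

*Proof of Lemma 6.* In this proof, $c$, $C$ and $\mathcal O(\cdot)$ do not depend on $m,N,c_0$. A subscript marks dependence on $m$ or $N$. We always take $m\ge t_{\rm mix}$.

By induction along the block, all points considered lie in a ball of radius $C_mc_0$ around a point of $D$. For small $c_0$, this ball lies in a fixed compact subset of $O$. On that set, $M$, $M^{-1}$, and the first two derivatives of $M$ are bounded.

*Freezing the block.* At time $j$, the query points are within $\phi_j+mB\beta$ of $\bar z$. Replace the transition kernels one at a time. By Assumption 1, the law of $\bar\omega$ is within $C_m(\beta+u)$ in total variation of the frozen law at $(\bar z,s_k)$. Similarly, $\mathsf Q$ is within $C_m\beta$ of the frozen law at $(z,s'_k)$. Using (11), Assumption 2, and $\|\lambda\|\le Cr$, we get

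$$\mathbb E\iota^+\le\tfrac12\iota+Cr+C_m(\beta+u),\qquad\mathbb P(\omega'\ne\bar\omega)\le\iota+C_m(r+\beta+u).\tag{16}$$

Apply (13) with $F=\mathbb E_{\mathsf Q}[\langle e,S_z\rangle\mid\omega_m]$. For small $c_0$, this gives

$$\mathcal C\succeq m(\Sigma(z)-2\eta_mI).\tag{17}$$

*Increments.* Assumption 3 gives $\Gamma_{k+m}^{-1}\Gamma_k=I+m\vartheta\beta I+\mathcal O_m(c_0\beta)$. It also gives $\Gamma_{k+m}^{-1}\Gamma_j=I+\mathcal O_m(\beta)$ within the block. Therefore $w=\Delta^+-\Delta$ satisfies

$$w=m\vartheta v+S_{\bar z}(\bar\omega)-S_z(\omega')+\mathcal O_m\Big(c_0r+\beta+\sum_{j=k}^{k+m-1}\phi_j\Big).$$

Together with (16), this yields

$$\|w\|\le C_m,\qquad\mathbb E\|w\|\le C_m(r+\iota+\beta+u).\tag{18}$$

The first bound holds in the same way for partial blocks.

We have $\|\bar z-z-\Lambda v\|\le c_0r$. So (12) and (14) give

$$\mathbb Ew=m\big(h(z+\Lambda v)-h(z)+\vartheta v\big)-\mathcal C\lambda+\mathcal O(r+\iota)+\mathcal O_m(c_0r+\beta+u).\tag{19}$$

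Also $z^+-z=\beta\Lambda S_z(\omega')+\mathcal O_m(c_0\beta)$. Hence $\|z^+-z\|\le C_m\beta$ and

$$\mathbb E[z^+-z]=\beta\big(m\Lambda h(z)+\mathcal O(1)+\mathcal O_m(c_0)\big).\tag{20}$$

*Drift.* Direct differentiation gives

$$\|\nabla_\Delta\Psi\|+\|\nabla^2_{z\Delta}\Psi\|\le C,\qquad\|\nabla^2_{\Delta\Delta}\Psi\|\le C/N,\qquad\|\nabla_z\Psi\|+\|\nabla_{zz}^2\Psi\|\le C\|\Delta\|.$$

By Taylor's formula,

$$\Psi^+-\Psi\le\frac{2\langle M\Delta,w\rangle+\langle\Delta,M'[z^+-z]\Delta\rangle}{2\Psi}+C_m\Big(\frac{\|w\|}N+\beta\Big).$$

Take expectations and substitute (19) and (20). The main terms of the numerator equal

$$\frac1\beta\Big\{2m\langle Mv,h(z+\Lambda v)-h(z)+\vartheta v\rangle+m\langle v,M'[\Lambda h(z)]v\rangle-\chi\langle Mv,\mathcal CMv\rangle\Big\}.$$

By (3) and (17), this is at most $-m(1-C\eta_m)r^2/\beta$. For large $m$, it is therefore at most $-\frac m2r\|\Delta\|$.

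Next, $r\|\Delta\|/\Psi\ge c(r-N\beta)$. Indeed, $\Psi\le C\|\Delta\|$ if $\|\Delta\|\ge N$, and the right side is negative otherwise. Thus there are $c_1,C_1>0$, independent of $m$, such that

$$\mathbb E[\Psi^+-\Psi]\le-c_1mr+C_1(r+\iota)+C_m\big(c_0+N^{-1}\big)(r+\iota)+C_{m,N}(\beta+u).$$

Set $J=2C_1+4$. By (16),

$$J\,\mathbb E[\iota^+-\iota]\le-(C_1+2)\iota+JCr+C_m(\beta+u).$$

Choose $m$ large enough that $c_1m\ge C_1+JC+2$. Then choose $N\ge1$ and $c_0$ so that $C_m(c_0+N^{-1})\le1$. Adding the last two displays proves the first inequality in (15).

The other two inequalities follow from (16), (18), and

$$|U^+-U|\le C\|w\|+C_m(r+\beta)+J(\iota+\iota^+).\qquad\square$$

### A.2. PROOF OF LEMMA 1

*Proof of Lemma 1.* The constants $J,m,N,c_0$ are now fixed. Until further notice, $k$ ranges over block starts. We have $\|\Delta\|\le CU$ and $U\le C(1+\|\Delta\|)$.

Let $C_2\ge1$ be the constant in (15), and put $V=(U+C_2^2)^2$. Expanding the square gives

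$$\begin{aligned}\mathbb E[V^+-V]&\le2\sqrt V\big(-(r+\iota)+C_2(\beta+u)\big)+C_2^2(r+\iota+\beta+u)\\&\le-r\sqrt V+C(\beta+u)\sqrt V .\end{aligned}$$

Since $r\ge c\beta\sqrt V-\beta$, Young's inequality yields

$$\mathbb E[V_{k+m}\mid\mathcal G_k]\le(1-c\beta_k)V_k+C(\beta_k+u_k^2/\beta_k)\qquad\text{on }\{k<\zeta\}.\tag{21}$$

Let $a_k=\mathbb E[V_k;k\le\zeta]$. By Jensen's inequality, $\mathbb Eu_k^2\le m\sum_{j=k}^{k+m-1}\mathbb E\phi_j^2$. Take expectations in (21), multiply by $\beta_k\ge\beta_{k+m}$, and sum. This gives

$$\sum_{k<T}\beta_k^2a_k\le C\Phi.\tag{22}$$

*Part (a).* Condition only on the companion's own past. Its next block then has density (14) with respect to $\mathsf Q$, with $\lambda$ replaced by its conditional mean $\bar\lambda_k$. The relative entropy of this block is at most its $\chi^2$-divergence, which is at most $(2mB)^2\|\bar\lambda_k\|^2$. By the chain rule, Jensen's inequality, and (22),

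$$\mathrm{KL}\le C\sum_k\mathbb E\|\lambda_k\|^2\le C\sum_{k<T}\beta_k^2a_k\le C\Phi .$$

*Part (b).* This follows from (22), Markov's inequality, and a union bound.

*Part (c).* We use the theorem of Robbins & Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E[X^+\mid\mathcal G]\le X-Y+Z$ and $\sum Z<\infty$ almost surely, then almost surely $X$ converges and $\sum Y<\infty$.

By (21), it applies to $X_k=\beta_kV_k\mathbf 1\{k\le\zeta\}$ with $Y_k=c\beta_kX_k$. Since $\sum\beta_k=\infty$, the limit of $X_k$ is zero. This proves (6) along block starts on $\{\zeta=\infty\}$. The last assertion of Lemma 6 extends it to all times.

*Part (d).* In the first case, (21) gives $a_{k+m}\le(1-c\beta_k)a_k+C\beta_k\tau_{k+m}^2$. By induction, $a_k\le C\tau_k^2$.

In the second case, $u\le C\tau_{k+m}\beta$. Put $\theta=1/(2C_2^2)$ and use $e^q\le1+q+q^2$ for $|q|\le1$. Then (15) gives

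$$\mathbb Ee^{\theta(U^+-U)}\le1-c\beta U+C\tau_{k+m}\beta .$$

The right side is at most $1-\beta$ once $U$ exceeds a constant multiple of $\tau_{k+m}$. Treating the two ranges of $U$ separately, we get

$$\mathbb Ee^{\theta U^+}\le(1-\beta)e^{\theta U}+\beta e^{C\tau_{k+m}} .$$

By induction, $\mathbb E[e^{\theta U_k};k\le\zeta]\le e^{C\tau_k}$. Lemma 6 extends both bounds to times inside a block. $\square$

### A.3. PROOF OF THEOREM 1

To *switch off* a scheme at a stopping time means that, from then on, every agent queries $\bar z_k$ and uses fresh samples. The result is again a scheme.

*Proof of Theorem 1.* Switch the scheme off at the first $k$ at which $k\ge T$, or $\phi_k>c_0$, or $\Omega_k(B)$ fails. The new scheme satisfies $\phi_k\le c_0$ and $\mathbb E\phi_k^2\le(4B\tau_k\beta_k)^2$. So Lemma 1 applies to it with $\Phi\le C\mathcal E$.

Let $\mathcal B$ be the event that, in the original scheme, $\phi_k>c_0$ and $\Omega_k(B)$ both hold for some $k<T$. By Markov's inequality, $\mathbb P(\mathcal B)\le C\mathcal E$.

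On $\{\zeta\ge T\}$, the new scheme queries only points of $O$ before time $T$, so its oracle outputs have norm at most $B$. Hence, on $\{\zeta\ge T\}\setminus\mathcal B$, no switch occurs before $T$ and the two schemes coincide.

*Part (a).* We may assume $\mathcal E\le1$, since otherwise $G=\emptyset$ suffices. By Lemma 1(a) and Pinsker's inequality, the laws of $z'$ and $z^\circ$ are within $C\sqrt{\mathcal E}$ in total variation. Extend the space by a maximal coupling, so that $\mathbb P(z^\circ\ne z')\le C\sqrt{\mathcal E}$.

Let $G$ be the event that $z^\circ=z'$, that $z_k^\circ\in D$ for all $k<T$, and that neither $\mathcal B$ nor the event in Lemma 1(b) occurs. Then $\mathbb P(G^c)\le p_D+C\sqrt{\mathcal E}$, and $\zeta\ge T$ on $G$. Moreover, on $G$,

$$\|\Gamma_k^{-1}(z_{k,i}-z^\circ_k)\|\le\|\Delta_k\|+\ell_k .$$

So (7) follows from Lemma 1(d) and Definition 1. For $T=\infty$, the last claim follows from Lemma 1(c) and $\mathbb E[\sum_k\phi_k^2;G]\le C\mathcal E$.

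*Part (b).* For small $c$, we have $4B\tau_k\beta_k\le c_0$ for $k<T$, so $\mathcal B$ is empty. Add one more stopping rule to $\zeta$: stop at the first block start at which $\|\Delta_k\|>C_3\varpi_k$. Stopping earlier affects none of the estimates in A.2.

By Lemma 1(d), for a large constant $C_3$, the new rule is triggered with probability at most

$$\sum_k\exp(C\tau_k-cC_3\varpi_k)\le\sum_k\Big(\frac p{k+2}\Big)^2\le p .$$

Taking the constant in the hypothesis small, we also have $C_3\beta_k\varpi_k\le c_0$ for $k<T$.

Now $\|\bar\lambda_k\|\le C\beta_k\varpi_k$ surely, and $\bar\lambda_k=0$ for $k\ge T$. By (14), the likelihood ratio of the companion with respect to the unperturbed run is a product $Z=\prod_k(1+X_k)$. Under the unperturbed law, the $X_k$ are martingale differences with $|X_k|\le C\beta_k\varpi_k$.

Let $q=\log(1/p)>1$. Under that law, Hoeffding's lemma gives

$$\|Z\|_q\le\exp\Big(Cq\sum_{k<T}\beta_k^2\varpi_k^2\Big)\le3/e .$$

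This holds uniformly over the partial products, so it also covers $T=\infty$. By Hölder's inequality,

$$\mathbb P(z'\notin\mathcal A)\le p^{1-1/q}\|Z\|_q\le3p .$$

Thus, with probability at least $1-4p$, we have $z'\in\mathcal A$ and the new rule is not triggered. On this event, $\zeta\ge T$, $\|\Delta_k\|\le C\varpi_k$, and $\ell_k\le4B\tau_k$ for all $k<T$. This proves (8). $\square$

### A.4. PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* Assume $\mathbb P(\Omega_D)>0$ and fix a small $\eta\in(0,c_0)$. For a time $k_*$, let

$$G=\Big\{\bar z_k\in D\text{ for all }k\ge k_*,\ \sum_{k\ge k_*}\phi_k^2\le\eta^2\Big\}\subset\Omega_D .$$

For large $k_*$, the following three statements hold:

* $\mathbb P(\Omega_D\setminus G)\le\eta$.
* $\beta_{k_*}+\sum_{k\ge k_*}\beta_k^2\le\eta^2$.
* Some event $E\in\mathcal F_{k_*}$ with $E\subset\{\bar z_{k_*}\in D\}$ satisfies $\mathbb P(E\,\triangle\,\Omega_D)\le2\eta$.

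Switch the scheme off at the first $k\ge k_*$ with $\sum_{j=k_*}^k\phi_j^2>\eta^2$. Apply Lemma 1 from time $k_*$ under $\mathbb P(\cdot\mid E)$, with $T=\infty$ and $\Phi\le2\eta^2$.

On $E\cap G$, no switch occurs. By Lemma 1(b) and (c), $\bar z\approx z'$ on $E\cap G$ outside an event of probability $C\eta^2$. Hence

$$\limsup_j\big|\mathbb E[F_j(\bar z);\Omega_D]-\mathbb E[F_j(z');E]\big|\le C\eta .$$

Given $E$, Lemma 1(a) shows that the law of $z'$ is within $C\eta$ in total variation of a mixture of unperturbed runs started in $D$. By dominated convergence, the mean of $F_j$ under this mixture tends to zero. So $\limsup_j|\mathbb E[F_j(\bar z);\Omega_D]|\le C\eta$. Let $\eta\to0$. $\square$

*Proof of Corollary 1.* By Definition 1, $\sum_k\phi_k^2<\infty$ almost surely on the event that the oracle outputs are bounded. That event contains $\Omega^*$. Hence $\Omega^*$ and $\Omega_D\cap\{\bar z_k\to z^*\}$ agree up to a null set.

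For (a), apply Theorem 2 to $F_j(z)=\mathbf 1\{z_k\to z^*\}$.

For (b), apply it to $F_j(z)=\mathbf 1\{z_k\to z^*\}\big(F(\mathcal T_j(z))-\int F\,d\nu\big)$, where $F$ is any Lipschitz function with values in $[0,1]$. By (6), these maps are admissible. This proves the claim for $\bar z$.

It remains to replace $\bar z_k$ by $z_{k,i}$. For the average, this follows from $\sum_k\phi_k^2<\infty$. For the last iterate, the two statistics differ by at most $\sqrt{\beta_k}\,\ell_k$. This tends to zero in probability on $\Omega^*$, because (10) gives $\beta_k\tau_k^2\le C\sum_{j\ge k}\tau_j^2\beta_j^2\to0$. $\square$

## B. MISSING PROOFS FOR THE LAGS OF ALGORITHMS 1-3

*Proof of Lemma 2.* Put $p_{k,i}=\|\Gamma_k^{-1}(d_{k,i},e_{k,i})\|$. The two blocks are compressed separately, and $\Gamma_k$ is scalar on each. So, on $\Omega_{k+1}(B')$, the expectation over the compressors satisfies

$$\mathbb E_{\mathcal Q}\,p_{k+1,i}^2\le(1+\gamma_k)^2(1-\delta_k)(p_{k,i}+B')^2\le(1-\delta_k/4)^2(p_{k,i}+B')^2 .$$

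Thus $q_k=\mathbb E[p_{k,i}^2;\Omega_k(B')]^{1/2}$ satisfies $q_0=0$ and $q_{k+1}\le(1-\delta_k/4)(q_k+B')$. Since $\delta_k$ is nonincreasing, induction gives $q_k\le4B'/\delta_k$. Finally, $\ell_k\le\frac1n\sum_ip_{k,i}$. For deterministic compressors, the same argument holds path by path. $\square$

*Proof of Lemmas 3 and 4.* Suppose $0\le(k-j)\gamma_k\le\frac18$. By (10), $\gamma_l\le\frac87\gamma_k$ for $j\le l\le k$. Hence $\|\Gamma_k^{-1}\Gamma_j\|\le e^{1/7}<2$.

In Algorithm 2, $z_{k,i}-\bar z_k$ is a sum of terms $\Gamma_j(h_{j,i}-\frac1n\sum_{i'}h_{j,i'})$ over at most the last $K_k$ steps. So $\ell_k\le4B'K_k$ on $\Omega_k(B')$.

In Algorithm 3, all pending updates come from the last $\tau_k$ steps. So $\ell_k\le2B'\tau_k$ on $\Omega_k(B')$. $\square$

## C. MISSING PROOFS FOR THE THRESHOLDS

*Proof of Theorems 3, 4 and 5.* Under (9) with large $\kappa$, Assumption 3 and the step-size conditions of Lemmas 2-4 hold. If $t<b-\frac12$, then $\mathcal E=\mathcal O(\kappa^{2t-2b+1})$. So Theorem 1(a) shows that shadowing holds.

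Now let $b-\frac12\le t<b$ and consider problem (4). Relabel time to start at $\kappa$, so that $\beta_k=k^{-b}$ and $\tau_k=\lceil k^t\rceil$. Let $\bar\psi_k$ be the mean of the two agents' fast noises. We write $\langle\cdot,\cdot\rangle$ for the real inner product on $\mathbb C$. Constants in this proof may depend on $b$ and $t$.

*Step 1: the unperturbed run.* With $R_k=\prod_{\kappa\le j<k}(1+\mathrm i\beta_j)$, we have

$$y_k^\circ=R_k\Big(1+\sum_{\kappa\le j<k}\beta_j\bar\psi_j/R_{j+1}\Big),\qquad1\le|R_k|\le\exp\Big(\tfrac12\sum_{j\ge\kappa}\beta_j^2\Big).$$

By Doob's inequality, $\sup_k\big||y_k^\circ|-1\big|\to0$ in probability as $\kappa\to\infty$. While $|y^\circ|\le2$, the slow iterate is a convex combination of numbers in $[-5,5]$. Hence $p_D\to0$.

*Step 2: a common form.* All three perturbed runs satisfy

$$\bar y_{k+1}=\bar y_k+\beta_k(\mathrm i\bar y_k+r_k+\bar\psi_k),\qquad r_k=\sum_{j<k}w_{kj}\beta_j(\bar y_j+v_j),\qquad|v_j|\le|r_j|+\tfrac18 .\tag{23}$$

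For Algorithms 1 and 3, $r_k=\mathrm i(y_k-\bar y_k)$ and $\bar y_k-y_k=\sum_{j<k}w_{kj}\beta_j(\mathrm iy_j+\bar\psi_j)$. The weights are $\prod_{l=j}^{k-1}(1-\delta_l)$ and $\mathbf 1\{j\ge k-\tau_k\}$, respectively.

For Algorithm 2, $r_k=\frac12(y_{k,+}-y_{k,-})$. It vanishes at averaging times, and otherwise

$$r_{k+1}=r_k+\beta_k\big(\bar y_k+\mathrm ir_k+\tfrac12(\psi_{k,+}-\psi_{k,-})\big).$$

So $w_{kj}=1$ if there is no averaging time in $(j,k]$, and $w_{kj}=0$ otherwise.

In every case, $0\le w_{kj}\le e^{1-(k-j)/\tau_k}$. Since $t<1$, the indices $j<k/2$ contribute less than any power of $1/k$. Hence

$$W_k:=\sum_{j<k}w_{kj}\beta_j=\mathcal O(\tau_k\beta_k),\qquad\sum_{j<k}w_{kj}\beta_j\Big(\tau_j\beta_j+\sum_{l=j}^{k-1}\beta_l\Big)=\mathcal O(\tau_k^2\beta_k^2).\tag{24}$$

For Algorithms 1 and 3 and large $k$, the last $\tau_k$ weights are bounded below. So $W_k\ge c\tau_k\beta_k$. For Algorithm 2, the same bound holds in the second half of every late period, and the periods have length $o(k)$. Thus, in all three cases and for large $k$,

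$$\sum_{j<k}j^{-1/2}W_j\ge c\sum_{j<k}j^{t-b-1/2}\ge c'\log k.\tag{25}$$

*Step 3: a test that separates the runs.* For a sequence $y$, define

$$Y_k(y)=\frac1{\log k}\sum_{j<k}j^{b-1/2}\big(|y_{j+1}|^2-|y_j|^2\big).$$

Work on the event that $\bar y$ is bounded and $\liminf|\bar y_k|\ge\frac12$. By (23),

$$|r_k|\le W_k\Big(\sup_j|\bar y_j|+\tfrac18+\max_{j<k}|r_j|\Big).$$

Since $W_k\to0$, the sequence $r_k$ is bounded, and therefore $r_k=\mathcal O(\tau_k\beta_k)$. Then (23) and (24) give, for large $k$,

$$\langle\bar y_k,r_k\rangle\ge W_k|\bar y_k|\big(|\bar y_k|-\tfrac18\big)-\mathcal O(\tau_k^2\beta_k^2)\ge\tfrac18W_k-o(\tau_k\beta_k).\tag{26}$$

Since $\langle\bar y_j,\mathrm i\bar y_j\rangle=0$, we also have

$$j^{b-1/2}\big(|\bar y_{j+1}|^2-|\bar y_j|^2\big)=2j^{-1/2}\langle\bar y_j,r_j\rangle+2j^{-1/2}\langle\bar y_j,\bar\psi_j\rangle+\mathcal O(j^{-b-1/2}).$$

The last term is summable. On our event, the martingale $\sum_j\langle\bar y_j,\bar\psi_j\rangle/(\sqrt j\log j)$ has finite predictable variation, so it converges almost surely. By Kronecker's lemma, the middle terms sum to $o(\log k)$.

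Now (25) and (26) give $\liminf_kY_k(\bar y)>0$ almost surely on our event. The same computation with $r=0$ gives $Y_k(y^\circ)\to0$ almost surely when $y^\circ$ is bounded.

*Step 4: no coupling exists.* Take any coupling. Suppose that $z^\circ$ stays in $D$ and that $|\bar y_k-y_k^\circ|=o(\beta_k\sqrt k)$. Then $\bar y_k-y_k^\circ\to0$, so both conclusions of Step 3 apply.

On the other hand, $q_j=|\bar y_j|^2-|y_j^\circ|^2$ is $o(j^{1/2-b})$. Summation by parts gives

$$\Big|\sum_{j<k}j^{b-1/2}(q_{j+1}-q_j)\Big|\le\mathcal O(1)+C\sum_{j<k}j^{b-3/2}|q_j|=o(\log k).$$

Thus $Y_k(\bar y)-Y_k(y^\circ)\to0$, which contradicts Step 3. The supposed event is therefore null, and shadowing fails. $\square$

## D. MISSING PROOF FOR THE EXAMPLES

*Proof of Proposition 1.* In case 1, take $M=I$ and $\chi$ large. This works because $h$ is Lipschitz and $\Sigma$ is continuous.

In the other cases, put $A=\nabla h\,\Lambda+\vartheta I$. It suffices to find $\chi$ and a $C^2$ positive definite map $W$ such that

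$$AW+WA^\top-W'[\Lambda h]-\chi\Sigma\prec0\qquad\text{on }D_0.\tag{27}$$

Indeed, put $M=W^{-1}$ and multiply (27) by $M$ on both sides. This gives $MA+A^\top M+M'[\Lambda h]-\chi M\Sigma M\prec0$. By compactness and continuity of $\nabla h$, inequality (3) then holds near $D_0$ for small $v$, with $-\mu\|v\|^2$ in place of $-\|v\|^2$ for some $\mu>0$. Finally, replace $(M,\chi)$ by $(M/\mu,\mu\chi)$.

*Case 2.* Take

$$W=\begin{pmatrix}I&-q\nabla_yf\\-q\nabla_yf^\top&q'I\end{pmatrix}.$$

The upper left block of $AW+WA^\top-W'[\Lambda h]$ is

$$\lambda_0(\nabla_xf+\nabla_xf^\top)+2\vartheta I-2q\nabla_yf\nabla_yf^\top ,$$

which is negative definite for large $q$. Next choose $q'$ so that $W\succ0$. Since $\Sigma\succeq\sigma^2\operatorname{diag}(0,I)$, a Schur complement shows that (27) holds for large $\chi$.

*Case 3.* Fix $z\in D_0$ and choose $F$ such that $A+\Sigma F$ is Hurwitz. Let $W\succ0$ solve $(A+\Sigma F)W+W(A+\Sigma F)^\top=-2I$. By Young's inequality, $AW+WA^\top-\chi\Sigma\preceq-I$ for large $\chi$.

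Negative definiteness of this matrix persists near $z$. It is also preserved by increasing $\chi$ and by taking convex combinations of matrices $W$. A smooth partition of unity therefore gives one map $W$ and one $\chi$ that work on all of $D_0$. The term $W'[\Lambda h]$ vanishes on $D_0$, so (27) holds.

*Case 4.* We use the test of Hautus (1970). It states that $(A,\Sigma)$ is stabilizable exactly when no left eigenvector $w$ of $A$, whose eigenvalue has nonnegative real part, satisfies $w\Sigma=0$. Here

$$A=\begin{pmatrix}0&\nabla_yf\\0&\nabla_yg\end{pmatrix}.$$

Since $\nabla_yg$ is Hurwitz, the only such eigenvalue is $0$. Its left eigenvectors are the vectors $w_1\Pi$ with $w_1\ne0$. So stabilizability is equivalent to $\Pi\Sigma\Pi^\top\succ0$. As $\Lambda h=(0,g)$ vanishes on $D_0$, case 3 applies. $\square$
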